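# Non-Convergence and a Sharp Smoothing Threshold for Online EM in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models are often fitted to data streams which are too long to store. The online Expectation-Maximisation (EM) algorithm of Mongillo and Denève and of Cappé is a standard method for this task, and its convergence was left open when it was introduced. In this work, we show that the algorithm can fail to converge with its recommended step sizes. We construct a well-specified finite model with an irreducible, aperiodic hidden chain, and an open set of strictly positive initial parameters. With probability arbitrarily close to one, the parameters and their likelihood then oscillate forever, away from every EM fixed point. We also determine the order of additive smoothing which prevents this. Pseudo-counts below a small multiple of the step size do not help. With any vanishing pseudo-counts of larger order than the step size, the time-averaged expected distance to the fixed points tends to zero, for every finite model and every stationary ergodic source.

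## 1 Introduction

Hidden Markov models (HMMs) describe sequential data in speech processing, biology and finance. They are usually fitted with the Baum–Welch algorithm (Baum et al., 1970), an instance of EM which scans the whole sequence at each iteration. Mongillo and Denève (2008) and Cappé (2011) proposed an online version. It updates the parameter after each observation, uses bounded memory and keeps the closed-form M-step. It has since been extended to general state space models (Del Moral et al., 2010; Olsson and Westerborn, 2015).

For independent observations, online EM is a stochastic approximation scheme, and it converges to stationary points of the likelihood under a stability condition (Cappé and Moulines, 2009). For HMMs, Cappé (2011) identifies the candidate limits, recommends step sizes $\gamma_n=n^{-\alpha}$ with $\alpha\in(0.5,0.8)$, and leaves convergence open. Le Corff and Fort (2013) and Olsson and Westerborn (2015) record the same open problem. The difficulty is that each observation revises the posterior distribution of the entire past, so a small step size need not produce a small update.

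We show that this difficulty can prevent convergence. The M-step can drive some transition probabilities to zero so quickly that two explanations of the past never merge. The filter then moves its mass back and forth between them, and the parameter follows.

**Contributions.**

- We answer the convergence question negatively for the algorithm with its usual, unconstrained M-step. One well-specified HMM is a counterexample for every $\alpha\in(1/2,1)$. The failure persists under small perturbations of the initial parameter.
- We identify the order of smoothing which removes the failure. The counterexample survives pseudo-counts $\varepsilon_n=o(\gamma_n)$. If $\varepsilon_n\to0$ and $\varepsilon_n/\gamma_n\to\infty$, the algorithm approaches the fixed points in time average. This second result needs no mixing rate for the data and allows limit points on the boundary of the parameter space.

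**Outline.** Section 2 presents the algorithm and earlier work. Section 3 states the results and constructs the counterexample. Section 4 discusses their scope, and Appendix A contains the proofs.

## 2 Background and Related Works

We write $[k]=\{1,\dots,k\}$ and $x_{a:b}=(x_a,\dots,x_b)$. Norms and distances are entrywise $\ell_1$. Products, exponentials and logarithms of arrays are entrywise, with $0\log0=0$ and $0/0=0$. A dot in an argument of an array $S$ denotes summation over that argument.

**Hidden Markov models.** Let $\mathsf X$ be a set of $K$ states and $\mathsf Y$ a finite alphabet. A parameter $\theta=(A,B)$ consists of a transition matrix $A$ and an emission matrix $B$. It is *positive* if all its entries are. Set $W_\theta(x,x',y)=A(x,x')B(x',y)$.

Let $(Y_n)$ be stationary and ergodic. For any nonnegative array $W$ on $\mathsf X^2\times\mathsf Y$, define
$$
\mathcal Z_{a,b}(W)=\sum_{x_{a:b}}\prod_{m=a+1}^bW(x_{m-1},x_m,Y_m).
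$$
By the subadditive ergodic theorem (Kingman, 1973), almost surely,
$$
\frac1n\log\mathcal Z_{0,n}(W)\longrightarrow\ell(W):=\inf_{L\ge1}\frac1L\mathbb E\log\mathcal Z_{0,L}(W)\in[-\infty,\infty).\tag{1}
$$
Thus $\ell(\theta):=\ell(W_\theta)$ is the limiting log-likelihood per observation.

**Online EM.** Let $s(x,x',y)$ be the indicator vector of the triple $(x,x',y)$. The M-step maps a nonnegative array $S$ to $\bar\theta(S)=(A,B)$, where
$$
A(x,x')=\frac{S(x,x',\cdot)}{S(x,\cdot,\cdot)},\qquad B(x',y)=\frac{S(\cdot,x',y)}{S(\cdot,x',\cdot)}.
$$
With $\varepsilon_n=0$, the following is Algorithm 1 of Cappé (2011) for a finite alphabet.

> **Algorithm 1: Online EM.**
>
> **Input:** a positive parameter $\theta_0$, a positive law $\nu$ on $\mathsf X$, step sizes $\gamma_n$, pseudo-counts $\varepsilon_n\ge0$, a burn-in length $N$.
>
> Set $\phi_0(x)\propto\nu(x)B_0(x,Y_0)$ and $\rho_0=0$. For $n\ge1$:
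>
> 1. Update the filter: $\phi_n(x')=p_n^{-1}\sum_x\phi_{n-1}(x)W_{\theta_{n-1}}(x,x',Y_n)$, where $p_n$ is the normalising constant.
> 2. Form the backward kernel $R_n(x',x)\propto\phi_{n-1}(x)A_{n-1}(x,x')$, normalised over $x$.
> 3. Set $\rho_n(x')=\sum_xR_n(x',x)\{\gamma_ns(x,x',Y_n)+(1-\gamma_n)\rho_{n-1}(x)\}$.
> 4. Set $S_n=\sum_x\phi_n(x)\rho_n(x)$.
> 5. Set $\theta_n=\theta_0$ if $n\le N$, and $\theta_n=\bar\theta(S_n+\varepsilon_n\mathbf 1)$ otherwise.

**Fixed points.** Write $W[S]=W_{\bar\theta(S)}$. Let $\mathsf{Fix}$ be the set of probability vectors $S$ such that $\ell(W[S])>-\infty$ and
$$
\ell(W[S]e^v)\ge\ell(W[S])+\langle v,S\rangle\quad\text{for all real arrays }v.\tag{2}
$$
At a positive parameter, the gradient of the convex map $v\mapsto\ell(W_\theta e^v)$ at zero is the limiting E-step. Condition (2) is then the fixed-point equation of the limiting EM algorithm (Cappé, 2011, Theorem 1; Le Corff and Fort, 2013). On the boundary the gradient may not exist, and (2) accepts any subgradient.

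**Convergence of online estimators.** Convergence results exist for recursive gradient methods (Le Gland and Mevel, 1997; Tadić, 2010) and for estimators based on blocks of fixed length (Rydén, 1997). The closest result is that of Le Corff and Fort (2013). They modify the algorithm so that the parameter is frozen over growing blocks, and they assume uniformly positive transitions and geometrically mixing data. For Algorithm 1, Cappé (2011, Corollary 1) finds the limit of $\rho_n$ when the M-step is switched off.

**Backward kernels and forgetting.** Additive functionals of a backward Markov chain are classically controlled through the Dobrushin coefficients of its kernels. See Cappé et al. (2005), and Hashimoto-Cullen et al. (2026) for variational kernels. We use this technique with coefficients which tend to one. Kaijser (1975) showed that a filter can keep distinct explanations alive forever, even when the hidden chain is ergodic. In our construction, a learning algorithm started from a positive parameter is attracted to a structure of this kind.

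## 3 Non-Convergence and Convergence of Online EM

We consider the following step sizes, which include the recommended range.

**H1** $\gamma_n=n^{-\alpha}$ for some $\alpha\in(1/2,1)$.

**Proposition 1.** *There exist finite sets $\mathsf X,\mathsf Y$, a stationary HMM on them with an irreducible and aperiodic hidden chain, a positive law $\nu$, and constants $a_0,d_0>0$ with the following property.*

*Let this HMM generate the observations. Assume that H1 holds and that $0\le\varepsilon_n\le a_0\gamma_n$ for all large $n$. For every $\eta>0$ and all sufficiently large $N$, there is a nonempty open set $\mathcal U$ of positive parameters such that, with probability at least $1-\eta$, simultaneously for all $\theta_0\in\mathcal U$:*

1. *$\liminf_n\operatorname{dist}(S_n,\mathsf{Fix})\ge d_0$;*
2. *eventually, among any eleven consecutive updates, one moves a row of the transition matrix by more than $0.99$ in total variation;*
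3. *$\limsup_n\ell(\theta_n)-\liminf_n\ell(\theta_n)\ge0.1$.*

*Proof.* See Appendix A.1. ∎

The choice $\varepsilon_n=0$ gives the unmodified algorithm. Since $\mathcal U$ is open, failure has positive probability under any random choice of $\theta_0$ with full support. The next assumption asks for slightly more smoothing.

**H2** $\varepsilon_n\in(0,1]$, $\varepsilon_n\to0$ and $\varepsilon_n/\gamma_n\to\infty$.

**Proposition 2.** *Assume that H1 and H2 hold. Let $(Y_n)$ be any stationary ergodic process on a finite alphabet. For every $K$, every $N$ and all positive $\theta_0$ and $\nu$, we have $\|S_{n+1}-S_n\|\to0$ and*
$$
\frac1n\sum_{m=1}^n\mathbb E\big[\operatorname{dist}(S_m,\mathsf{Fix})\big]\longrightarrow0.\tag{3}
$$

*Proof.* See Appendix A.2. ∎

The set $\mathsf{Fix}$ in (3) belongs to the unpenalised likelihood, and the model may be misspecified.

**Corollary 3.** *Assume that H1 holds and let $\varepsilon_n=n^{-b}$. If $0<b<\alpha$, then (3) always holds. If $b>\alpha$, then (3) fails for a well-specified HMM, all large $N$ and an open set of initial parameters.*

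*Proof.* The first case is Proposition 2. In the second, Proposition 1 and Fatou's lemma bound the lower limit of the averages in (3) from below by $(1-\eta)d_0$. ∎

**Construction of the counterexample.** The construction depends on three integers $M,k,J$, which are chosen large in this order.

*Observations.* A clock $\tau_n$ moves on $\{0,\dots,10\}$. From $7$ it goes to $0$ or $8$ with equal probabilities, from $10$ it goes to $0$, and otherwise it advances by one. At each position $t\le7$, and for each colour $c\in\{0,1\}$, an independent *key* is drawn uniformly from $[k_c(t)]$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $k_0(t)/k$ | $M$ | 1 | 1 | $M$ | 1 | 1 | 1 | $12M^2$ |
| $k_1(t)/k$ | 1 | 1 | 1 | $M$ | $M^2$ | $M$ | 1 | 1 |

If $\tau_n\le7$, let $U_n^c$ be the pair formed by the previous key of colour $c$ and the fresh one. If $\tau_n\ge8$, let $U_n^c$ be the previous key alone. In both cases we call the previous key *inherited*. With $\mathsf a$ an additional symbol, set
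$$
Y_n=\begin{cases}(\tau_n,U_n^0,U_n^1)&\text{if }\tau_n\in\{0,2,3,4,5,7\},\\ (\mathsf a,U_n^0,U_n^1)&\text{if }\tau_n=1,\\ (\mathsf a,U_n^1,U_n^0)&\text{if }\tau_n=6,\\ \tau_n&\text{if }\tau_n\ge8.\end{cases}
$$
The alphabet $\mathsf Y$ consists of the possible values of $Y_n$. Note that $Y_n$ has the same law at positions $1$ and $6$.

The chain $Z_n=(\tau_n,U_n^0,U_n^1)$ is irreducible. It is aperiodic because the clock has loops of lengths $8$ and $11$. We start it in stationarity, so each position $t\le7$ has probability $2/19$.

*States.* Define labels $L_c(t)=(t,c)$, except for one shared label
$$
L_0(1)=L_0(4)=L_1(6)=*.
$$
The *track* of colour $c$ at time $n$ is the singleton $\mathsf T_n^c=\{(L_c(\tau_n),U_n^c)\}$. The one exception is position $9$, where this state is replaced by $J$ copies. The two tracks are disjoint at each time.

Let $\mathsf X$ consist of all states which can lie on a track. Take $J$ equal to the number of states of $Z$. By splitting a state of $Z$, we can write $(Y_n)$ as an irreducible aperiodic HMM with exactly $|\mathsf X|$ states. The model is therefore well specified. The copies serve no other purpose.

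*Reference parameters.* Let $s_n^c$ be the average of $s(x,x',Y_n)$ over $x\in\mathsf T^c_{n-1}$ and $x'\in\mathsf T_n^c$. For $\lambda\in(0,1)$, put
$$
S^\lambda=\lambda\,\mathbb Es_n^0+(1-\lambda)\,\mathbb Es_n^1,\qquad\theta^\lambda=(A^\lambda,B^\lambda)=\bar\theta(S^\lambda).
$$
A transition or an emission is *allowed* if it is positive in $\theta^\lambda$, and *forbidden* otherwise. This does not depend on $\lambda$.

Under $\theta^\lambda$, a transition passes on the latest key and chooses any fresh key or copy uniformly. An emission chooses any displayed keys of the other colour uniformly. A step into a position $t\le7$ therefore gives track $c$ the key factor
$$
\{k_c(t)\,k_{1-c}(t-1)\,k_{1-c}(t)\}^{-1},
$$
where $t-1$ is taken modulo $8$.

Only the rows with label $*$ depend on $\lambda$. The three visits to $*$ have the same key ranges and weights proportional to $\lambda,\lambda,1-\lambda$. These rows thus emit the prefixes $\mathsf a$ and $4$ with probabilities $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. They move to the labels $(2,0)$, $(5,0)$ and $(7,1)$ with probabilities $\lambda/(1+\lambda)$, $\lambda/(1+\lambda)$ and $(1-\lambda)/(1+\lambda)$.

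*Oscillation.* By the description above, a step into position $t$ multiplies the odds of track $0$ against track $1$ by the factor $F_t(\lambda)$ below.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8–10 |
|---|---|---|---|---|---|---|---|---|---|
| $F_t(\lambda)$ | $12M^2$ | $\frac M{1+\lambda}$ | $\frac\lambda{1+\lambda}$ | 1 | $\frac\lambda{1+\lambda}$ | $\frac\lambda{M^2(1+\lambda)}$ | $\frac{1+\lambda}M$ | $\frac{1+\lambda}{1-\lambda}$ | 1 |
| $e(t)$ | 0 | 1 | 1 | 1 | 1 | $-1$ | $-2$ | $-2$ | $-2$ |

Set $o_n=\phi_n(\mathsf T_n^0)/\phi_n(\mathsf T_n^1)$ and $\lambda_n=o_n/(1+o_n)$. The proof shows that $S_n$ stays close to $S^{\lambda_n}$ and that $o_n$ has order $M^{e(\tau_n)}$. The weight $\lambda_n$ is then close to $0$ or $1$, except just before position $1$. There the decreasing factor $1/(1+\lambda)$ stabilises the cycle. The keys keep the tracks apart: a given transition between them fits the data so rarely that the M-step keeps its probability below a small multiple of $\gamma_n$.

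## 4 Conclusion

Online EM for HMMs does not converge in general, even for a well-specified model and positive initial parameters. Additive smoothing restores convergence in time average, and the threshold is the order of the step size.

The counterexample is large, and its set of initial parameters depends on the burn-in length. Its true parameter has zero entries, so it lies outside the uniformly positive setting of Theorem 1 of Cappé (2011). The argument uses $\alpha<1$ and makes no claim about $\gamma_n=1/n$. Proposition 2 controls time averages of the distance to $\mathsf{Fix}$, and does not assert convergence to a single point. We do not classify the case in which $\varepsilon_n/\gamma_n$ is a large constant.

## A Proofs of Theoretical Results

Both proofs use the following description of the algorithm. Given the observations, define a law on paths and a family of weights by
$$
Q_n(x_{0:n})=\phi_n(x_n)\prod_{m=1}^nR_m(x_m,x_{m-1}),\qquad w_{m,n}=\gamma_m\prod_{j=m+1}^n(1-\gamma_j).
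$$
We write $X_{0:n}$ for a path with law $Q_n$, and $s_m=s(X_{m-1},X_m,Y_m)$.

**Lemma 4.** *We have $\rho_n(x)=\sum_{m=1}^nw_{m,n}\mathbb E_{Q_n}[s_m\mid X_n=x]$. For $a\le b\le n$,*
$$
Q_n(X_{a:b}=x_{a:b})=\phi_a(x_a)\,\beta_b(x_b)\prod_{m=a+1}^b\frac{W_{\theta_{m-1}}(x_{m-1},x_m,Y_m)}{p_m},\tag{4}
$$
*where $\beta_n=1$ and $\beta_{m-1}(x)=p_m^{-1}\sum_{x'}W_{\theta_{m-1}}(x,x',Y_m)\beta_m(x')$. Under H1,*
$$
w_{m,n}\le\gamma_n,\qquad\sum_mw_{m,n}=1,\qquad\sum_mw_{m,n}\sum_{j=m}^n\gamma_j=1,\tag{5}
$$
$$
\sum_mw_{m,n}\big|(\gamma_m/\gamma_n)^r-1\big|\to0\quad(r=1,2),\qquad w_{m,n}=o(\gamma_n^2)\ \text{ for fixed }m.\tag{6}
$$

*Proof.* The formula for $\rho_n$ follows by induction. Formula (4) follows from the identity $\phi_m(x')R_m(x',x)=\phi_{m-1}(x)W_{\theta_{m-1}}(x,x',Y_m)/p_m$.

The weights increase with $m$ because $\gamma_{m+1}^{-1}-\gamma_m^{-1}\le1$. They sum to one because $\gamma_1=1$. The last identity in (5) follows from $\gamma_j\sum_{m\le j}w_{m,n}=w_{j,n}$.

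The indices $m\le n-n^{(1+\alpha)/2}$ have total weight at most $\exp(-n^{(1-\alpha)/2})$. Over the other indices, $\gamma_m/\gamma_n\to1$ uniformly. This gives (6). ∎

**Lemma 5.** *The map $\ell$ is nondecreasing and continuous from nonnegative arrays to $[-\infty,\infty)$, and $\ell(e^uW)=\ell(W)+u$ for $u\in\mathbb R$.*

*Proof.* Monotonicity and the identity are immediate. By (1), $\ell$ is an infimum of continuous functions, so it is upper semicontinuous. If $W_j\to W$ and $u>0$, then eventually $W_j\ge e^{-u}W$. This gives lower semicontinuity. ∎

### A.1 Proof of Proposition 1

We first describe the paths which use few forbidden entries. *Step $m$* of a path has two *factors*: the transition $(x_{m-1},x_m)$ and the emission $(x_m,Y_m)$. It is a *switch* if $x_{m-1}\in\mathsf T^c_{m-1}$ and $x_m\in\mathsf T_m^{1-c}$ for some $c$.

**Lemma 6.** *(i) If steps $m-3,\dots,m$ have no forbidden factor, then $x_m$ lies on a track. The path stays on that track until its next forbidden factor.*

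*(ii) If steps $m-4,\dots,m+4$ have exactly one forbidden factor, and it belongs to step $m$, then this factor is a transition and step $m$ is a switch.*

*Proof.* In the graph of allowed label transitions, every label has a unique successor and a unique predecessor, with these exceptions:

- the label $*$ has successors $(2,0),(5,0),(7,1)$ and predecessors $(0,0),(3,0),(5,1)$;
- the label $(7,c)$ has successors $(0,c),(8,c)$;
- the label $(0,c)$ has predecessors $(7,c),(10,c)$.

In each list, the observation distinguishes the alternatives. Once the label is known, the transition and the emission determine the keys. Hence, if an allowed transition joins a state on a track to a preceding or following state whose emission is allowed, that state lies on the same track. Call this property *propagation*.

At positions $0,2,3,4,5,7$, the observation determines $Z_m$, so an allowed emission places $x_m$ on a track. Any four consecutive times include such a position. Together with propagation, this proves (i).

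For (ii), the same facts give $x_{m-1}\in\mathsf T^c_{m-1}$ and $x_{m+1}\in\mathsf T^{c'}_{m+1}$ for some $c,c'$. If the emission at time $m$ is allowed, then $x_m\in\mathsf T_m^{c'}$. The transition is then the forbidden factor, so $c\ne c'$, as required.

Suppose instead that the emission is the forbidden factor, so that both transitions adjacent to $x_m$ are allowed. The lists above show that no label edge joins $L_c(t)$ to $L_{1-c}(t')$ for consecutive clock positions $t,t'$. So if the label of $x_{m-1}$ has a unique successor, or that of $x_{m+1}$ has a unique predecessor, then $c=c'$ and $x_m$ has label $L_c(\tau_m)$.

The remaining cases are two-step walks from $*$ to $*$, from $*$ to $(0,c')$, and from $(7,c)$ to $*$. The first does not exist. The other two must be $*\to(7,1)\to(0,1)$ and $(7,0)\to(0,0)\to*$, which give the same conclusion.

The two transitions now force the keys of $x_m$ to be $U_m^c$. Thus $x_m\in\mathsf T_m^c$ and its emission is allowed, a contradiction. ∎

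We next study the odds. For a fixed $\lambda=o/(1+o)$, the product of the factors $F_t(\lambda)$ around either loop of the clock is $12o^3/(1+2o)^2$. This function is increasing, and it equals one at a point $o^\circ\in(0.8,0.9)$. Put $\lambda^\circ=o^\circ/(1+o^\circ)$ and $\theta^\circ=\theta^{\lambda^\circ}$.

Choose a positive $\nu$, depending only on the label, such that $o_0=M^{e(\tau_0)}$ when $\theta_0=\theta^\circ$. This is possible because every position has a label which no other position uses.

With the parameter frozen at $\theta^\circ$, propagation gives $o_n=o_{n-1}F_{\tau_n}(\lambda^\circ)$. Each step multiplies $o_nM^{-e(\tau_n)}$ by an absolute constant, and these constants have product one around each loop. Hence there is an absolute constant $D_0$ such that the frozen filter satisfies
$$
D_0^{-1}\le o_nM^{-e(\tau_n)}\le D_0\quad\text{for all }n.\tag{7}
$$

**Lemma 7.** *There exist absolute constants $D>2D_0$, $M\ge1000D$ and $\xi\in(0,1)$ with the following property. Suppose that $o_nM^{-e(\tau_n)}\in[1/(2D_0),2D_0]$ at some initial time, and that afterwards*
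$$
o_n=o_{n-1}F_{\tau_n}(\lambda_{n-1})e^{\xi_n},\qquad|\xi_n|\le\xi.\tag{8}
$$
*Then $o_nM^{-e(\tau_n)}\in[1/D,D]$ for as long as (8) holds. If (8) holds forever, then $o_n\in[0.9,1.1]$ at all sufficiently late visits to position $0$.*

*Proof.* Let $D_1=2\cdot13^{11}D_0$ and $D=13^{11}D_1$. Suppose that the normalised odds $o_nM^{-e(\tau_n)}$ lie in $[1/D,D]$. As $M\to\infty$ and $\xi\to0$, their multipliers for the steps into $1,2,\dots,7,0$ converge uniformly to
$$
\frac1{1+\lambda},\quad\frac12,\quad1,\quad\frac12,\quad\frac12,\quad1,\quad1,\quad12.
$$
Those for the steps into $8,9,10$ converge to one.

We can therefore fix $M$ and $\xi$ so that every multiplier lies in $[1/13,13]$, and a loop starting at position $0$ maps $o$ into $[0.99f(o),1.01f(o)]$, where
$$
f(o)=\frac{3o(1+o)}{2(1+2o)}.
$$
The first visit to position $0$ has $o\in[1/D_1,D_1]$. A loop started in this interval keeps the normalised odds in $[1/D,D]$.

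The function $f$ is increasing and $f(o)/o$ is decreasing. Moreover, $0.99f(0.9)>0.9$ and $1.01f(1.1)<1.1$. So $[0.9,1.1]$ is invariant under a loop. From outside this interval, each loop moves the odds towards it by at least a fixed factor, without crossing it. Both claims follow. ∎

Fix these constants. Set $\lambda_*=1/(1+M^2D)$, choose an integer $k\ge256\lambda_*^{-3}$, and choose $J$ as in Section 3. The model is now fixed.

Below, $C$ and the constants in $O(\cdot)$ depend only on this model. We choose $\delta\in(0,1)$ small in terms of them, then $a_0\le\delta$, and finally $N$ large.

Let $\mathcal G_N$ be the event that, for all $n\ge N$ and all pairs $z$ of states of $Z$,
$$
\Big|\sum_mw_{m,n}\mathbf 1\{Z_{m-1:m}=z\}-\mathbb P(Z_{0:1}=z)\Big|\le\delta\,\mathbb P(Z_{0:1}=z).
$$
Each centred indicator is a sum over lags of martingale differences whose bounds decay geometrically with the lag. Burkholder's inequality bounds the fourth moment of the left-hand side by $C(\sum_mw_{m,n}^2)^2\le C\gamma_n^2$. This is summable, so $\mathbb P(\mathcal G_N)\to1$.

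On $\mathcal G_N$, every symbol is seen during the burn-in. All iterates from a positive $\theta_0$ are then positive and well defined.

**Lemma 8.** *Let $\delta$ be small enough. There is $a_0>0$ such that, under the assumptions of Proposition 1 and for all large $N$, the following holds on $\mathcal G_N$ for all positive $\theta_0$ in a deterministic neighbourhood of $\theta^\circ$. The sequence $(o_n)_{n>N}$ satisfies the hypotheses of Lemma 7, and*
$$
\|S_n-S^{\lambda_n}\|+\|\theta_n-\theta^{\lambda_n}\|\le C\delta\quad\text{for all }n>N.\tag{9}
$$

*Proof.* Each family of copies $d_1,\dots,d_J$ at position $9$ has one allowed predecessor $x^-$ and one allowed successor $x^+$. Let $r_m$ be the maximum of $A_m(x^-,d_h)/A_m(x^-,d_{h'})$ over all families and all $h,h'$. Put $g_m=\sum_{j\ge\max(m,N/2)}\gamma_j^2$.

We prove by induction that, for all $m\ge10$:

- **(a)** the forbidden entries of $\theta_m$ are at most $\delta\gamma_m$;
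- **(b)** the allowed entries of $\theta_m$ are within a factor $e^{\xi/8}$ of those of $\theta^\circ$ if $m\le N$, and of those of $\theta^{\lambda_m}$ if $m>N$;
- **(c)** $r_m\le1+\delta-C'g_m$, where $C'$ is the constant chosen in Step 6;
- **(d)** $\phi_m(\mathsf T_m^0\cup\mathsf T_m^1)\ge1/2$ and $o_mM^{-e(\tau_m)}\in[1/D,D]$.

Take $N$ so large that $C'g_0\le\delta/2$. For $\theta_0=\theta^\circ$, properties (a)–(c) hold strictly up to time $N$. Property (d) holds strictly up to time $N+1$, by Lemma 6 and (7).

There are finitely many possible sequences $Z_{0:N+1}$, and for each of them the filter is continuous at $\theta^\circ$. So these properties hold throughout a neighbourhood of $\theta^\circ$. The same is true of the initial condition of Lemma 7 at time $N+1$.

Now let $n>N$, and assume (a)–(d) for $10\le m<n$.

*Step 1: forbidden factors are rare under $Q_n$.* By (b) and (d), for $11\le m\le n$ we have $p_m\ge1/C$, and $\phi_m(x)\ge1/C$ for every $x$ on a track. Since $\phi_m(x)\beta_m(x)\le1$, such states have $\beta_m(x)\le C$.

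Expand the recursion for $\beta$ over four steps. By Lemma 6(i) and (a),
$$
\max_x\beta_m(x)\le C+C\delta\max_x\beta_{m+4}(x),\qquad11\le m\le n-4.
$$
For $m>n-4$, $\beta_m\le C$ directly. If $C\delta\le1/2$, backward induction bounds all these $\beta_m$ by $2C$.

Let $20\le m\le n$, and consider a window of at most nine steps which contains step $m$ and ends by time $n$. By (4),
$$
Q_n(\text{the window has at least }q\text{ forbidden factors})\le C(\delta\gamma_m)^q,\qquad q=1,2.\tag{10}
$$

*Step 2: the filter.* By (10) and Lemma 6(i), $\phi_n$ gives mass $O(\delta\gamma_n)$ to states off the tracks. The same holds for $\phi_{n-1}$. Switches are forbidden, so
$$
p_n\phi_n(\mathsf T_n^c)=\sum_{x\in\mathsf T^c_{n-1}}\phi_{n-1}(x)\sum_{x'\in\mathsf T_n^c}W_{\theta_{n-1}}(x,x',Y_n)+O(\delta).
$$
The main term is at least $1/C$. For $n\ge N+2$, dividing the two identities and using (b) gives (8), provided $\delta$ is small. Lemma 7 now gives (d) at time $n$. In particular, $\lambda_n\in[\lambda_*,1-\lambda_*]$.

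*Step 3: the copies.* The only allowed entries in the rows of $d_h$ are the emission of $9$ and the transition to $x^+$. By (a), both equal $1-O(\delta\gamma_m)$ around time $m$. Thus (4) and (10) give, for $20\le m\le n$,
$$
Q_n(X_{m-1}=x^-,X_m=d_h)=z_mA_{m-1}(x^-,d_h)+O(\delta\gamma_m),\tag{11}
$$
where $z_m\in[0,C]$ depends on $n$ and on the family, but not on $h$.

By (10), the same expression gives $Q_n(X_m=d_h)$. For $m<n$ it also gives $Q_n(X_m=d_h,X_{m+1}=x^+)$. By (c), these probabilities are equal across $h$ up to $O(\delta)$.

Put $\pi(x)=1/J$ if $x$ is a copy, and $\pi(x)=1$ otherwise. For small $\delta$ we obtain
$$
Q_n(X_m=x)\le2\pi(x),\qquad\phi_m(x)\le2\pi(x).\tag{12}
$$
The second bound is the first one with terminal time $m$.

*Step 4: the allowed entries.* Let $21\le m\le n$. By Lemma 6(i) and (10), the path $X_{m-1:n}$ follows a single track except with probability $O(\delta\sum_{j=m}^n\gamma_j)$. Together with Step 3, this gives
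$$
\mathbb E_{Q_n}s_m=\lambda_ns_m^0+(1-\lambda_n)s_m^1+O\Big(\delta+\delta\sum_{j=m}^n\gamma_j\Big).
$$
Sum with weights $w_{m,n}$, and use (5), (6) and the definition of $\mathcal G_N$. For large $N$, we obtain $S_n=S^{\lambda_n}+O(\delta)$.

For $\lambda\in[\lambda_*,1-\lambda_*]$, the denominators of $\bar\theta(S^\lambda)$ and its allowed entries are bounded below. Since $\varepsilon_n\le\delta$, this proves (9). For small $\delta$ it also proves (b) at time $n$.

*Step 5: the forbidden entries.* Fix a forbidden transition $(x,x')$. Let $\kappa(x')$ be the size of the range of the fresh key in $x'$, with $\kappa(x')=1$ if there is none.

Suppose that $(x,x')$ is a switch at time $m\ge21$. The track of $x'$ has filter mass at least $\lambda_*/2$ at time $m-1$. By (b), every allowed transition into $x'$ has probability at least $\lambda_*\pi(x')/(4\kappa(x'))$. Using (a) and (12),
$$
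\begin{aligned}
Q_n(X_{m-1}=x,X_m=x')&=Q_n(X_m=x')\frac{\phi_{m-1}(x)A_{m-1}(x,x')}{\sum_u\phi_{m-1}(u)A_{m-1}(u,x')}\\
&\le32\lambda_*^{-2}\pi(x)\kappa(x')\,\delta\gamma_{m-1}.
\end{aligned}\tag{13}
$$

Let $P_x=\sum_c\mathbb P(x\in\mathsf T_0^c)$. Given the clock, the keys of the two colours are independent. The state $x'$ specifies an inherited key, whose range has size at least $k$, as well as any fresh key. So $(x,x')$ is a switch at a given time with probability at most $P_x/(k\kappa(x'))$. On $\mathcal G_N$, the weighted frequency of these times is at most twice this bound.

At all other times $21\le m\le n-4$, a path using $(x,x')$ has a second forbidden factor nearby, by Lemma 6(ii). By (10) and (6), these times contribute $O(\gamma_n^2)$ to $S_n(x,x',\cdot)$. The last four times contribute $O(\gamma_n^2)$, by (10) and (5). The first twenty contribute $o(\gamma_n^2)$. Summing (13) with the help of (6) gives
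$$
S_n(x,x',\cdot)\le64\lambda_*^{-2}k^{-1}\pi(x)P_x\,\delta\gamma_n+o(\gamma_n).
$$
Here and below, $o(\gamma_n)$ is deterministic and independent of $N$.

For small $\delta$, (9) gives $S_n(x,\cdot,\cdot)\ge\lambda_*\pi(x)P_x/2$. By the choice of $k$,
$$
A_n(x,x')\le\tfrac12\delta\gamma_n+o(\gamma_n)+C\varepsilon_n.
$$
For a forbidden emission, Lemma 6(ii) leaves only the lower-order terms, so $B_n(x,y)\le o(\gamma_n)+C\varepsilon_n$. Taking $a_0=\delta/(4C)$ and $N$ large proves (a) at time $n$.

*Step 6: the copies remain balanced.* By (11) and (6),
$$
S_n(x^-,d_h,\cdot)+|\mathsf Y|\varepsilon_n=\sum_{m=20}^nw_{m,n}z_mA_{m-1}(x^-,d_h)+O(\gamma_n).
$$
The left-hand side is at least $1/C$, by (9). Take the ratio for the pair $h,h'$ which attains $r_n$. For large $N$, this gives
$$
r_n\le\sum_{m=20}^n\mu_mr_{m-1}+C_1\gamma_n,
$$
where $\mu_m\propto w_{m,n}z_mA_{m-1}(x^-,d_{h'})$ is a probability vector with $\mu_m\le C_1\gamma_n$. The constant $C_1$ does not depend on $C'$, since so far (c) has only been used in the form $r_m\le1+\delta$.

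At least half of the mass of $\mu$ lies on indices with $n-m+1\ge1/(2C_1\gamma_n)$. For large $N$, this threshold is below $n/3$, so these indices satisfy $g_{m-1}-g_n\ge\gamma_n/(2C_1)$. Therefore
$$
r_n\le1+\delta-C'g_n-\frac{C'\gamma_n}{4C_1}+C_1\gamma_n.
$$
The choice $C'=4C_1^2$ proves (c) at time $n$ and completes the induction. ∎

**Proof of Proposition 1.** Let $\Lambda$ be the compact set of values $\lambda$ whose odds lie in
$$
[1/(M^2D),\,1/1000]\cup[0.9,\,1.1]\cup[1000,\,MD].
$$
It does not contain $\lambda^\circ$. By Lemmas 7 and 8, on $\mathcal G_N$ we have $\lambda_n\in\Lambda$ for all large $n$.

By Lemma 6(i), every path of positive weight under $\theta^\lambda$ follows a track after four steps. Hence $\ell(\theta^\lambda)=\max(\ell_0,\ell_1)$, where
$$
\ell_0=\ell_*+\frac2{19}\log\frac{12\lambda^3}{(1+\lambda)^4},\qquad\ell_1=\ell_*+\frac2{19}\log\frac{1-\lambda}{(1+\lambda)^2},\tag{14}
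$$
and $\ell_*$ is finite and independent of $\lambda$. These two values differ when $\lambda\ne\lambda^\circ$.

Let $v(x,x',y)$ be the indicator that $x'$ has label $(0,0)$. For real $u$,
$$
\ell(W_{\theta^\lambda}e^{uv})=\max(\ell_0+2u/19,\ \ell_1).
$$
For $\lambda\in\Lambda$, the derivative at $u=0$ is $0$ or $2/19$, whereas $\langle v,S^\lambda\rangle=2\lambda/19$. Thus (2) fails at $S^\lambda$.

The map $S\mapsto W[S]$ is continuous near $S^\lambda$. By Lemma 5, (2) fails throughout a neighbourhood of $S^\lambda$. The compact set $\{S^\lambda:\lambda\in\Lambda\}$ is therefore at distance at least $2d_0>0$ from $\mathsf{Fix}$, where $d_0$ does not depend on $\delta$. For small $\delta$, (9) proves claim 1.

At position $4$ we have $\lambda_n>0.999$, and one step later $\lambda_n<0.001$. From a state labelled $*$, the probability of moving to label $(7,1)$ is $(1-\lambda_n)/(1+\lambda_n)+O(\delta)$. For small $\delta$, it changes by more than $0.99$ in that step. The step occurs in every loop, which proves claim 2.

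The larger of the two arguments of the logarithms in (14) exceeds $0.997$ when $\lambda<0.001$. It is below $0.32$ when the odds lie in $[0.9,1.1]$. Since $(2/19)\log(0.997/0.32)>0.11$, claim 3 follows for small $\delta$ from (9), Lemma 5 and the compactness of $\Lambda$.

Finally, take $N$ large enough that $\mathbb P(\mathcal G_N)\ge1-\eta$. Let $\mathcal U$ consist of the positive parameters in the interior of the neighbourhood given by Lemma 8. ∎

### A.2 Proof of Proposition 2

The proof applies the method of limiting differential inclusions (Benaïm et al., 2005; Faure and Roth, 2013) with a free energy in the sense of Neal and Hinton (1998). The entropy is defined by duality, in the spirit of Ledrappier and Walters (1977). No result from these papers is needed.

For a probability vector $S$, put
$$
G(S)=\langle\log W[S],S\rangle,\qquad\mathcal H(S)=\inf_v\{\ell(e^v)-\langle v,S\rangle\}.
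$$
The function $G$ is minus the sum of two conditional entropies. It is continuous, with values in $[-\log(K|\mathsf Y|),0]$. The function $\mathcal H$ is concave, upper semicontinuous and at most $\log K$. By Lemma 5,
$$
\ell(W)\ge\langle\log W,S\rangle+\mathcal H(S)\tag{15}
$$
for every nonnegative $W$ which is positive on the support of $S$.

On the compact set $\mathcal D=\{\mathcal H\ge0\}$, define
$$
\Delta(S)=\ell(W[S])-G(S)-\mathcal H(S).
$$
By (15), $\Delta\ge0$, and $\Delta(S)=0$ implies $S\in\mathsf{Fix}$. If $S_j\to S$ and $u>0$, then eventually $W[S_j]\ge e^{-u}W[S]$. Hence $\Delta$ is lower semicontinuous.

*Step 1: forgetting.* For $n>N$, all entries of $\theta_n$ are at least $a_1\varepsilon_n$, where $a_1>0$ depends only on $K$ and $|\mathsf Y|$. Therefore $R_{n+1}(x',x)\ge a_1\varepsilon_n\phi_n(x)$.

Let $\omega_n$ be the largest oscillation over $x$ of a coordinate of $\rho_n(x)$. Dobrushin contraction gives
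$$
\omega_{n+1}\le(1-a_1\varepsilon_n)\omega_n+\gamma_{n+1}.
$$
By H1 and H2, $\omega_n\to0$, uniformly over observation sequences. For $n'>n$, Lemma 4 gives
$$
S_{n'}=S_n\prod_{m=n+1}^{n'}(1-\gamma_m)+\sum_{m=n+1}^{n'}w_{m,n'}\mathbb E_{Q_{n'}}s_m+O(\omega_n).\tag{16}
$$
In particular, $\|S_{n+1}-S_n\|\to0$.

*Step 2: limiting paths.* Let $n_j\to\infty$ be deterministic, and write $n_j(t)=n_j+\lfloor t/\gamma_{n_j}\rfloor$ for $t\in\mathbb R$. By (1) and stationarity,
$$
\gamma_{n_j}\log\mathcal Z_{n_j(a),n_j(b)}(W)\longrightarrow(b-a)\ell(W)\tag{17}
$$
in probability. Along a subsequence, (17) holds almost surely for all rational $a<b$ and all nonnegative rational $W$. Fix such an outcome.

The ratio $\gamma_{n_j(t)}/\gamma_{n_j}$ tends to one locally uniformly in $t$. By (16), the paths $t\mapsto S_{n_j(t)}$ are uniformly Lipschitz up to a vanishing error. Every subsequence therefore has a further subsequence which converges locally uniformly to a Lipschitz path $S(t)$.

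Put $\sigma(t)=S'(t)+S(t)$. We claim that, at every point of differentiability, $\sigma(t)$ is a probability vector and
$$
\mathcal H(\sigma(t))\ge0,\qquad\langle\log W[S(t)],\sigma(t)\rangle+\mathcal H(\sigma(t))\ge\ell(W[S(t)]).\tag{18}
$$
A nonnegative coordinate has derivative zero wherever it vanishes. So $\sigma(t)$ is supported on the support of $S(t)$, where $W[S(t)]$ is positive.

Take rational $a<t<b$, and let $L_j=n_j(b)-n_j(a)$. Under $Q_{n_j(b)}$, let $E_j$ be the entropy of $X_{n_j(a):n_j(b)}$, and let $\bar s_j$ be the expected average of $s_m$ over this window. Pass to a subsequence along which $\bar s_j\to\bar s$ and $E_j/L_j\to h\ge0$. By (16),
$$
\frac{S(b)-e^{-(b-a)}S(a)}{b-a}=\bar s+O(b-a).\tag{19}
$$
Gibbs' inequality gives $E_j+L_j\langle v,\bar s_j\rangle\le\log\mathcal Z_{n_j(a),n_j(b)}(e^v)$. By (17) and Lemma 5, it follows that $0\le h\le\mathcal H(\bar s)$.

Write $W=W[S(t)]$ and fix $u>0$. Choose a rational $W^-$ with $e^{-2u}W\le W^-\le e^{-u}W$. Let $W^+$ equal $e^uW$ on the support of $W$, and one elsewhere. If $a,b$ are close to $t$ and $j$ is large, then $W^-\le W_{\theta_m}\le W^+$ throughout the window. This uses $\varepsilon_m\to0$ and the continuity of the M-step on rows with positive denominators.

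By (4), the law of the window is proportional to $\phi_{n_j(a)}\prod_mW_{\theta_{m-1}}$. Its log-normaliser equals its entropy plus the expected logarithm of this weight. Hence
$$
E_j+L_j\langle\log W^+,\bar s_j\rangle\ge\log\min_x\phi_{n_j(a)}(x)+\log\mathcal Z_{n_j(a),n_j(b)}(W^-).
$$
For large $m$, $\min_x\phi_m(x)\ge(a_1\varepsilon_{m-1})^2\ge\gamma_m^2$. The first term on the right is thus $o(L_j)$, and (17) gives
$$
\mathcal H(\bar s)+\langle\log W^+,\bar s\rangle\ge\ell(W)-2u.
$$
Let $a,b\to t$. By (19), $\bar s\to\sigma(t)$. Using the upper semicontinuity of $\mathcal H$ and then letting $u\to0$ proves (18).

*Step 3: the free energy increases.* Since $S$ is bounded on $\mathbb R$,
$$
S(t)=\int_{-\infty}^te^{u-t}\sigma(u)\,\mathrm du.
$$
Define $h(t)=\int_{-\infty}^te^{u-t}\mathcal H(\sigma(u))\,\mathrm du$. Concavity gives $0\le h(t)\le\mathcal H(S(t))$, so $S(t)\in\mathcal D$.

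The support of $S(t)$ is nondecreasing in $t$, so it changes only finitely many times. Between these times, $G$ is smooth along the corresponding face of the simplex, with gradient $\log W[S]$. The function $\Phi(t)=G(S(t))+h(t)$ is therefore continuous on $\mathbb R$ and locally Lipschitz between these times. By (18), almost everywhere,
$$
\begin{aligned}
\Phi'&=\langle\log W[S],\sigma-S\rangle+\mathcal H(\sigma)-h\\
&\ge\ell(W[S])-G(S)-\mathcal H(S)=\Delta(S).
\end{aligned}
$$
Since $\Phi$ takes values in $[-\log(K|\mathsf Y|),\log K]$,
$$
\int_{\mathbb R}\Delta(S(t))\,\mathrm dt\le\log(K^2|\mathsf Y|).\tag{20}
$$
In particular, $\Delta$ attains the value zero on $\mathcal D$, so $\mathsf{Fix}$ is nonempty.

*Step 4: time averages.* Fix $\eta>0$. On the compact set $\{S\in\mathcal D:\operatorname{dist}(S,\mathsf{Fix})\ge\eta\}$, the lower semicontinuous function $\Delta$ is bounded away from zero. By (20), there is a deterministic $T_\eta<\infty$ such that every limiting path spends time at most $T_\eta$ in this set.

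Distances are at most two, and the sequence $(n_j)$ was arbitrary. The reverse Fatou lemma therefore gives, for every $T>0$,
$$
\limsup_{n\to\infty}\ \mathbb E\left[\frac1T\int_0^T\operatorname{dist}\big(S_{n+\lfloor t/\gamma_n\rfloor},\mathsf{Fix}\big)\,\mathrm dt\right]\le\eta+\frac{2T_\eta}T.
$$
Partition the positive integers into consecutive blocks, where a block starting at $m$ has length $\lceil T/\gamma_m\rceil=o(m)$. Averaging over these blocks shows that the upper limit of the left-hand side of (3) is at most $\eta+2T_\eta/T$. Letting $T\to\infty$ and then $\eta\to0$ proves (3). ∎
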